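# An Elementary Convergence Proof for the Piecewise Levenberg–Marquardt Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the local convergence theorem of Izmailov, Uskov and Yan for the Levenberg–Marquardt method applied to a piecewise smooth equation on a closed convex set. The assumptions are theirs: Lipschitzian derivatives of the selections, the P-property, error bounds for the active selections, and regularization of the order of the residual to a power $\theta\in(0,2]$. The sharp Q-order $\min\{\theta+1,2\}$ follows from one comparison of subproblem values and the triangle inequality. The argument also gives their theorem on inexact subproblems. If subproblems are solved globally, convexity of the constraint set is needed only for uniqueness of the iterates.

**Keywords:** constrained equation, piecewise smooth equation, nonisolated solution, local error bound, Levenberg–Marquardt method, superlinear convergence

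## 1. INTRODUCTION

Given a mapping $\Phi:\mathbb R^p\to\mathbb R^q$ and a nonempty closed convex set $P\subset\mathbb R^p$, consider the problem

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

and denote its solution set by $U$.

The Levenberg–Marquardt (LM) method [11, 12], in its constrained form [10], moves from $u\in P\setminus U$ to $u+v$, where $v$ solves

$$\text{minimize}\quad \frac12\|\Phi(u)+G(u)v\|^2+\frac12\sigma(u)\|v\|^2\quad\text{subject to}\quad u+v\in P. \tag{1.2}$$

At a point of $U$, the method stays where it is. The matrix $G(u)$ plays the role of the Jacobian, and the regularization parameter $\sigma(u)\ge0$ is of the order of $\|\Phi(u)\|^\theta$, with $\theta\in(0,2]$. For piecewise smooth $\Phi$, under the assumptions recalled in Section 3, Izmailov, Uskov and Yan [9, Theorem 3.1] proved local convergence with the Q-order $\min\{\theta+1,2\}$. Our purpose is to simplify the proof of that theorem.

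For $\theta=2$, a short argument goes back to Yamashita and Fukushima [16]; see [10] for constraints, and [5] for piecewise smooth equations. It compares $v$ with the step to a nearest solution, and bounds each of the two terms in (1.2) by discarding the other. For $\theta<2$, however, this gives only the order $1+\theta/2$.

The proofs of the sharp order known to us use further tools. For smooth unconstrained equations and $\theta\in[1,2]$, Fan and Yuan [3] use the singular value decomposition of the Jacobian, an approach followed recently in [2]. Fischer [4] and Behling and Fischer [1] regard the optimality system of (1.2) as a perturbed generalized equation, and use upper Lipschitz stability of its solutions. This is also the approach of [9], which relies on [1, Lemma 1]. Marumo, Okuno and Takeda treat $\theta=1$ for smooth equations with convex constraints [13], and for more general composite problems [14]. The proof in [14] combines a bound on a stationarity measure at the new iterate with a projection of that iterate onto the solution set. See [6] for a survey.

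We show that the original comparison from [16] already contains the sharp order. The term $\sigma(u)\|v\|^2$ should be kept, and bounded from below: *the length of a step is at least the decrease it produces in the distance to the solution set.* This one-line observation replaces the optimality conditions, their perturbation estimates, and the stability lemma. We are not aware of its earlier use for the LM method. The other ingredients are known, and we include their short proofs, so that nothing beyond elementary analysis is assumed.

All vector norms are Euclidean, $B(u,\delta)$ is the closed ball with center $u$ and radius $\delta$, and $\operatorname{dist}(u,S)=\inf_{x\in S}\|x-u\|$. Convergence of $\{u^k\}$ to $u^*$ has Q-order $\tau>1$ if $\|u^{k+1}-u^*\|\le c\|u^k-u^*\|^\tau$ for some $c>0$ and all large $k$.

Section 2 reduces convergence to two estimates for a single step. Section 3 proves these estimates, and hence the main theorem. Section 4 deals with inexact solution of subproblems.

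## 2. FROM ONE-STEP ESTIMATES TO LOCAL CONVERGENCE

The next statement is a variant of the framework of Fischer and Strasdat [7] used in [9]. It follows by a standard telescoping argument.

**Theorem 2.1:**
*Let $P$ be closed, let $\bar u\in U$, and let $\Phi$ be Lipschitz-continuous near $\bar u$. Fix $C>0$ and $\tau>1$. Suppose that each $u\in P$ near $\bar u$ is assigned a nonempty set $\Psi(u)\subset P$ such that*

$$\|u^+-u\|\le C\|\Phi(u)\|,\qquad \|\Phi(u^+)\|\le C\|\Phi(u)\|^\tau\qquad\forall\,u^+\in\Psi(u). \tag{2.3}$$

*Then, for any $\delta>0$ and any $u^0\in P$ sufficiently close to $\bar u$, the process $u^{k+1}\in\Psi(u^k)$ is well defined. Every sequence it generates stays in $B(\bar u,\delta)$ and converges to a point of $U$ with Q-order $\tau$.*

*Proof*
Decrease $\delta$ so that the hypothesis on $\Psi$ holds on $P\cap B$, where $B=B(\bar u,\delta)$, and so that on $B$ the mapping $\Phi$ has a Lipschitz constant $L$ and satisfies $C\|\Phi(\cdot)\|^{\tau-1}\le1/2$. Write $r_k=\|\Phi(u^k)\|$, and let $u^0$ be so close to $\bar u$ that $\|u^0-\bar u\|+2Cr_0\le\delta$.

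If $u^k\in B$, then (2.3) gives $r_{k+1}\le r_k/2$, and hence $\|u^{k+1}-u^k\|\le 2C(r_k-r_{k+1})$. Thus, if $u^0,\dots,u^{m-1}\in B$, summation yields

$$\|u^m-u^k\|\le2Cr_k,\qquad 0\le k\le m. \tag{2.4}$$

Taking $k=0$ shows that $u^m\in B$. By induction, all iterates are defined and lie in $B$, and $r_k\to0$. By (2.4), they form a Cauchy sequence, and its limit $u^*$ lies in $U\cap B$. Letting $m\to\infty$ in (2.4), we obtain

$$\|u^{k+1}-u^*\|\le2Cr_{k+1}\le2C^2r_k^\tau\le2C^2L^\tau\|u^k-u^*\|^\tau.\qquad\square$$

## 3. THE PIECEWISE SMOOTH CASE: EXACT STEPS

We use the setting of [9]. The mapping $\Phi$ is *piecewise smooth* near $\bar u\in U$ if it is continuous near $\bar u$, and there are selections $\Phi^1,\dots,\Phi^s:\mathbb R^p\to\mathbb R^q$, continuously differentiable near $\bar u$, such that

$$\mathcal A(u)=\{j\mid \Phi^j(u)=\Phi(u)\}$$

is nonempty for every $u$. By continuity, each $z$ near $\bar u$ has a neighborhood on which $\mathcal A(\cdot)\subset\mathcal A(z)$.

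Such a mapping is Lipschitz-continuous near $\bar u$ [8]. To see this, take a ball around $\bar u$ on which $\Phi$ is continuous and all selections have a Lipschitz constant $L$. For $x,y$ in this ball, let $z$ be the last point of the segment $[x,y]$ satisfying $\|\Phi(z)-\Phi(x)\|\le L\|z-x\|$. If $z\ne y$, a point $z'\in(z,y]$ close to $z$ shares an active selection with $z$. Then

$$\|\Phi(z')-\Phi(x)\|\le L\|z'-z\|+L\|z-x\|=L\|z'-x\|,$$

contrary to the choice of $z$. Hence $z=y$.

The *piecewise LM method* uses in (1.2) a mapping $G:\mathbb R^p\to\mathbb R^{q\times p}$ such that

$$G(u)\in\{(\Phi^j)'(u)\mid j\in\mathcal A(u)\}\quad\text{for } u \text{ near }\bar u. \tag{3.5}$$

Set $U_j=\{u\in P\mid\Phi^j(u)=0\}$. Two assumptions are made on these sets. The first is the *P-property* from [5]: for some $\varepsilon>0$,

$$U_j\cap B(\bar u,\varepsilon)\subset U\qquad\forall\,j\in\mathcal A(\bar u). \tag{3.6}$$

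The second is the error bound for the active selections: as $u\in P$ tends to $\bar u$,

$$\operatorname{dist}(u,U_j)=O(\|\Phi^j(u)\|)\qquad\forall\,j\in\mathcal A(\bar u). \tag{3.7}$$

We can now state and prove [9, Theorem 3.1].

**Theorem 3.1:**
*Let $P$ be closed and convex, and let $\Phi$ be piecewise smooth near $\bar u\in U$, with selections whose derivatives are Lipschitz-continuous near $\bar u$. Assume (3.5)–(3.7). Let $\sigma:P\to\mathbb R_+$ satisfy, for some $\theta\in(0,2]$,*

$$\|\Phi(u)\|^\theta=O(\sigma(u)),\qquad\sigma(u)=O(\|\Phi(u)\|^\theta) \tag{3.8}$$

*as $u\in P$ tends to $\bar u$.*

*Then, for any $\delta>0$ and any $u^0\in P$ sufficiently close to $\bar u$, the piecewise LM method generates a unique sequence. This sequence stays in $B(\bar u,\delta)$ and converges to a point of $U$ with Q-order $\min\{\theta+1,2\}$. If $\sigma>0$ on $P\setminus U$, the sequence exists and is unique for every $u^0\in P$.*

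*Proof*
When $\sigma(u)>0$, the objective in (1.2) is strongly convex, so the subproblem has exactly one solution. This proves the last assertion. By (3.8), it also shows that the step is uniquely defined near $\bar u$. In view of Theorem 2.1, it remains to verify (2.3) with $\tau=\min\{\theta+1,2\}$. For $u\in U$, there is nothing to check.

Choose $L$, and decrease $\varepsilon$ in (3.6), so that $\Phi$ and all $(\Phi^j)'$ have the Lipschitz constant $L$ on $B(\bar u,\varepsilon)$. For $j\in\mathcal A(\bar u)$, the set $U_j\cap B(\bar u,\varepsilon)$ is compact and contains $\bar u$. Hence each $x\in B(\bar u,\varepsilon/2)$ has a nearest point in $U_j$, and that point lies in $B(\bar u,\varepsilon)$. By (3.6), it is a zero of $\Phi$, so

$$\|\Phi(x)\|\le L\operatorname{dist}(x,U_j). \tag{3.9}$$

Let $u\in P\setminus U$ tend to $\bar u$, and let $v$ solve (1.2). Choose $j\in\mathcal A(u)\subset\mathcal A(\bar u)$ with $G(u)=(\Phi^j)'(u)$. There are finitely many selections, so the constants below can be taken independent of $j$. Since $\Phi^j(u)=\Phi(u)$, Taylor's formula gives

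$$\|\Phi^j(u+h)-\Phi(u)-G(u)h\|\le L\|h\|^2\quad\text{if } u+h\in B(\bar u,\varepsilon). \tag{3.10}$$

Write

$$r=\|\Phi(u)\|,\qquad\sigma=\sigma(u),\qquad d=\operatorname{dist}(u,U_j),\qquad d_+=\operatorname{dist}(u+v,U_j).$$

Then $d=O(r)$ by (3.7), and $r^2=O(\sigma)$ by (3.8), because $\theta\le2$.

Let $\widehat u$ be a point of $U_j$ nearest to $u$. Comparing $v$ in (1.2) with the feasible step $h=\widehat u-u$, and using (3.10) with $\Phi^j(\widehat u)=0$, we get

$$\|\Phi(u)+G(u)v\|^2+\sigma\|v\|^2\le L^2d^4+\sigma d^2. \tag{3.11}$$

Since $d^2=O(\sigma)$, it follows that $\|v\|=O(d)=O(r)$. This is the first estimate in (2.3). In particular, $u+v\in P$ tends to $\bar u$.

The triangle inequality gives $d\le\|v\|+d_+$. Therefore,

$$d^2-\|v\|^2=2d(d-\|v\|)-(d-\|v\|)^2\le2dd_+. \tag{3.12}$$

Now apply (3.7) at $u+v$, then (3.10), and then (3.11) together with (3.12):

$$d_+^2=O(\|\Phi^j(u+v)\|^2)=O(\|\Phi(u)+G(u)v\|^2+\|v\|^4)=O(d^4+\sigma dd_+). \tag{3.13}$$

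If $d^4\ge\sigma dd_+$, this gives $d_+=O(d^2)$. Otherwise, division by $d_+$ gives $d_+=O(\sigma d)$. In both cases, by (3.8),

$$d_+=O(d^2+\sigma d)=O(r^2+r^{\theta+1})=O(r^\tau). \tag{3.14}$$

By (3.9), $\|\Phi(u+v)\|\le Ld_+$, and the second estimate in (2.3) follows. $\square$

The positivity of $\sigma$ in the last assertion is implicit in [9]. It concerns only remote starting points, about which (3.8) says nothing, and it cannot simply be omitted. Indeed, let $P=\mathbb R^2$, $\Phi(u)=u_1$, $G=\Phi'$ and $\bar u=0$, with $\sigma(u)=|u_1|^\theta$ on $B(0,1)$ and $\sigma(u)=0$ elsewhere. At $u=(2,0)$, every $v=(-2,t)$ solves (1.2).

Both terms of the bound $O(d^2+\sigma d)$ in (3.14) are needed. For $P=\mathbb R$, $\Phi(u)=u+u^2$ and $\sigma=|\Phi(u)|^\theta$, the new iterate is

$$u+v=\frac{(1+2u)u^2+\sigma u}{(1+2u)^2+\sigma},$$

which is asymptotic to $u^2+u^{\theta+1}$ as $u\downarrow0$.

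Convexity of $P$ was needed only for uniqueness of the step. If $P$ is merely closed and $\sigma(u)>0$, then (1.2) has a global solution by coercivity, and (3.11) holds for each such solution. Taking for $\Psi(u)$ the set of all resulting points $u+v$ gives the following extension. For $\theta=2$, it is known that convexity can be dropped [6].

**Corollary 3.1:**
*Let the assumptions of Theorem 3.1 hold, with $P$ closed but not necessarily convex, and let each step be an arbitrary global solution of (1.2). Then, for any $\delta>0$ and any $u^0\in P$ sufficiently close to $\bar u$, the method is well defined. Every sequence it generates stays in $B(\bar u,\delta)$ and converges to a point of $U$ with Q-order $\min\{\theta+1,2\}$.*

## 4. THE PIECEWISE SMOOTH CASE: INEXACT STEPS

Let $P$ be convex again, and let $N_P(x)$ be its normal cone at $x$, which is empty for $x\notin P$. Given a tolerance $\psi:P\to\mathbb R_+$, the inexact method of [1, 9] accepts at $u\in P\setminus U$ any step $v$ such that

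$$G(u)^\top(\Phi(u)+G(u)v)+\sigma(u)v+N_P(u+v)\ni w\quad\text{for some } w \text{ with }\|w\|\le\psi(u). \tag{4.15}$$

As noted in [1], such a step solves a linearly perturbed subproblem exactly. We read this perturbation as a shift of the center of the regularization term, a device familiar from the proximal point method [15]. The argument of Section 3 then yields [9, Theorem 4.1].

**Theorem 4.1:**
*In addition to the assumptions of Theorem 3.1, suppose that $\psi(u)=O(\|\Phi(u)\|^{\theta+1})$ as $u\in P$ tends to $\bar u$.*

*Then, for any $\delta>0$ and any $u^0\in P$ sufficiently close to $\bar u$, the inexact method is well defined. Every sequence it generates stays in $B(\bar u,\delta)$ and converges to a point of $U$ with Q-order $\min\{\theta+1,2\}$. If $\sigma>0$ on $P\setminus U$, the method is well defined for every $u^0\in P$.*

*Proof*
If $\sigma(u)>0$, an acceptable step exists, since the exact step satisfies (4.15) with $w=0$. Let $u\in P\setminus U$ tend to $\bar u$, let $v$ and $w$ satisfy (4.15), and define $j$, $r$, $\sigma$ and $d_+$ as before. Set $e=w/\sigma$, so that $\|e\|=O(r)$ by (3.8). By convexity, (4.15) implies that $v$ minimizes

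$$\|\Phi(u)+G(u)h\|^2+\sigma\|h-e\|^2$$

over $h\in P-u$.

This time, let $\widehat u$ be a point of $U_j$ nearest to $u+e$, and set $d=\|\widehat u-u-e\|$. By (3.7) at $u$, we have $d\le\operatorname{dist}(u,U_j)+\|e\|=O(r)$, and hence $\|\widehat u-u\|=O(r)$. Comparing $v$ with $h=\widehat u-u$ and using (3.10), we get

$$\|\Phi(u)+G(u)v\|^2+\sigma\|v-e\|^2\le O(r^4)+\sigma d^2. \tag{4.16}$$

Since $r^2=O(\sigma)$, this gives $\|v-e\|=O(r)$, and so $\|v\|=O(r)$.

The triangle inequality $d\le\|v-e\|+d_+$ gives (3.12) with $v-e$ in place of $v$. Arguing as in (3.13), with (4.16) in place of (3.11), we obtain $d_+^2=O(r^4+\sigma rd_+)$. Therefore, by (3.9) and (3.8),

$$\|\Phi(u+v)\|\le Ld_+=O(r^2+\sigma r)=O(r^{\min\{\theta+1,2\}}).$$

The constants do not depend on the choice of $v$ and $w$, so Theorem 2.1 applies. $\square$

## REFERENCES

1. Behling, R. & Fischer, A. (2012) A unified local convergence analysis of inexact constrained Levenberg–Marquardt methods, *Optim. Lett.*, **6**, 927–940.
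2. Chen, Y., Yan, X. & Zheng, B. (2026) A structured Levenberg–Marquardt method for binary tensor completion, arXiv:2611.27382.
3. Fan, J.-Y. & Yuan, Y.-X. (2005) On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption, *Computing*, **74**, 23–39.
4. Fischer, A. (2002) Local behavior of an iterative framework for generalized equations with nonisolated solutions, *Math. Program.*, **94**, 91–124.
5. Fischer, A., Herrich, M., Izmailov, A.F. & Solodov, M.V. (2016) Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions, *Comput. Optim. Appl.*, **63**, 425–459.
6. Fischer, A., Izmailov, A.F. & Solodov, M.V. (2024) The Levenberg–Marquardt method: an overview of modern convergence theories and more, *Comput. Optim. Appl.*, **89**, 33–67.
7. Fischer, A. & Strasdat, N. (2023) An extended convergence framework applied to complementarity systems with degenerate and nonisolated solutions, *Pure Appl. Funct. Anal.*, **8**, 1039–1054.
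8. Hager, W.W. (1979) Lipschitz continuity for constrained processes, *SIAM J. Control Optim.*, **17**, 321–338.
9. Izmailov, A.F., Uskov, E.I. & Yan Zhibai (2024) The piecewise Levenberg–Marquardt method, *Adv. Syst. Sci. Appl.*, no. 1, 29–39.
10. Kanzow, C., Yamashita, N. & Fukushima, M. (2004) Levenberg–Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints, *J. Comput. Appl. Math.*, **172**, 375–397.
11. Levenberg, K. (1944) A method for the solution of certain non-linear problems in least squares, *Quart. Appl. Math.*, **2**, 164–168.
12. Marquardt, D.W. (1963) An algorithm for least-squares estimation of nonlinear parameters, *J. Soc. Indust. Appl. Math.*, **11**, 431–441.
13. Marumo, N., Okuno, T. & Takeda, A. (2020) Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares, arXiv:2004.08259.
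14. Marumo, N., Okuno, T. & Takeda, A. (2022) Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence, arXiv:2204.12016.
15. Rockafellar, R.T. (1976) Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14**, 877–898.
16. Yamashita, N. & Fukushima, M. (2001) On the rate of convergence of the Levenberg–Marquardt method. In: Alefeld, G., Chen, X. (Eds.), *Topics in Numerical Analysis. Computing Supplementa, vol. 15* (pp. 239–249). Vienna, Austria: Springer.
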